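# A short proof of the barren plateau theorem for unitary 2-designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barren plateau theorem of McClean, Boixo, Smelyanskiy, Babbush and Neven concerns a random parameterized circuit whose two parts, on either side of a chosen gate, are independent, with at least one a unitary 2-design. The derivative with respect to that gate's angle then has mean zero. If the generator and the observable have polynomially bounded norm, its variance is exponentially small in the number of qubits. We prove the theorem, with the exact variance in all three of its cases, by diagonalizing one matrix and applying Pythagoras' theorem. The only property of Haar measure used is its invariance. The proof needs no Weingarten formula, commutant, representation theory or Pauli algebra.

---

Variational quantum algorithms adjust the angles of a circuit in order to minimize a measured expectation value [1, 2]. When the problem suggests no particular circuit, it is tempting to use whatever gates the hardware offers and to start from random angles [3]. McClean *et al.* [4] showed that this fails once the circuit reproduces the second moments of Haar measure. With overwhelming probability the starting point lies on a barren plateau, where the gradient is too small to measure efficiently.

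Their proof contracts an entrywise integration formula for the unitary group and retains the leading terms. Holmes *et al.* [5] supplied the remaining terms, and Mele [6] gave an elementary derivation of the integration formula. Lie-algebraic and representation-theoretic treatments have since extended the theory to other groups [7–9]. A review is given in Ref. [10]. All these derivations rely on a structural description of the averaging operation, in terms of permutation operators or irreducible representations.

We show that the original theorem needs no such description. The derivative is the inner product of two traceless Hermitian matrices, one of them randomly rotated. In an eigenbasis of the other, only the diagonal of the rotated matrix matters. Its diagonal entries are exchangeable, and this determines the variance up to one constant. Pythagoras' theorem determines the constant.

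The resulting formulas are known, and the contribution here is the proof. We first state the theorem, evaluate it in two examples, and compare the argument with earlier ones. Appendix I contains the complete proof. As in Ref. [4], the design property is a hypothesis, and we prove nothing about the depth at which a given architecture acquires it.

## Gradient concentration from symmetry

Consider $n\ge1$ qubits and put $N=2^n$. The circuit and its objective function are

$$
U(\vec\theta)=e^{-i\theta_LV_L}W_L\cdots e^{-i\theta_1V_1}W_1,
\qquad
E(\vec\theta)=\operatorname{Tr}\!\big(HU\rho\,U^\dagger\big). \tag{1}
$$

Here $H$ and the $V_l$ are Hermitian, the unitaries $W_l$ do not depend on the angles, and $\rho$ is any density matrix. Ref. [4] takes $\rho=|0\rangle\langle0|$.

Fix $k$ and write $V=V_k$. Split the circuit as $U=U_+U_-$, where $U_-$ consists of all gates that act before $e^{-i\theta_kV}$. Since $\partial_kU=-iU_+VU_-$, the product rule gives

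$$
\partial_kE=i\operatorname{Tr}\!\big(\rho_-[V,H_+]\big),
\qquad
\rho_-=U_-\rho\,U_-^\dagger,\quad H_+=U_+^\dagger HU_+. \tag{2}
$$

The unitaries $U_\pm$ are random, while $\rho$, $H$ and $V$ are fixed. If $V$ is also drawn at random, the hypotheses and conclusions below are to be read conditionally on $V$.

A random unitary $u$ is *Haar distributed* if $wu$ has the same law as $u$ for every fixed unitary $w$. It is a *$t$-design* if $\mathbb E\,[u^{\otimes t}M(u^\dagger)^{\otimes t}]$ takes its Haar value for every $M$. In particular, the $t$-th moment of $\operatorname{Tr}(AuBu^\dagger)$ takes its Haar value: set $M=B^{\otimes t}$ and take the trace against $A^{\otimes t}$. Setting $M=B\otimes I$ shows that a 2-design is also a 1-design.

We write $\|M\|$ for the operator norm, $\|M\|_2^2=\operatorname{Tr}(M^\dagger M)$ for the squared Hilbert–Schmidt norm, and $M_0=M-(\operatorname{Tr}M)I/N$ for the traceless part of $M$.

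**Theorem.** *Let $U_-$ and $U_+$ be independent. If at least one of them is a 1-design, then $\mathbb E\,\partial_kE=0$. If at least one is a 2-design, then*

$$
\operatorname{Var}[\partial_kE]=
\begin{cases}
\dfrac{\|\rho_0\|_2^2}{N^2-1}\;\mathbb E\,\big\|[V,H_+]\big\|_2^2
&\text{if $U_-$ is a 2-design},\\[3mm]
\dfrac{\|H_0\|_2^2}{N^2-1}\;\mathbb E\,\big\|[V,\rho_-]\big\|_2^2
&\text{if $U_+$ is a 2-design},\\[3mm]
\dfrac{2N\,\|H_0\|_2^2\,\|\rho_0\|_2^2\,\|V_0\|_2^2}{(N^2-1)^2}
&\text{if both are},
\end{cases}
\tag{3}
$$

*and in each case, for every $\epsilon>0$,*

$$
\Pr\big(|\partial_kE|\ge\epsilon\big)\le\frac{\operatorname{Var}[\partial_kE]}{\epsilon^2}\le\frac{4\|V\|^2\|H\|^2}{(2^n+1)\,\epsilon^2}. \tag{4}
$$

If the 2-design and independence hypotheses hold at every $k$, summing the variances and applying Markov's inequality gives

$$
\Pr\big(|\nabla E|\ge\epsilon\big)\le\frac{4\|H\|^2\sum_k\|V_k\|^2}{(2^n+1)\,\epsilon^2}. \tag{5}
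$$

This controls all directions in parameter space at once. It is exponentially small whenever $L$, $1/\epsilon$ and the operator norms grow at most polynomially in $n$.

Equation (3) is the exact form of the three expressions in the March 2018 preprint of Ref. [4]. To recover them, use $\|[V,M]\|_2^2=-\operatorname{Tr}([V,M]^2)$ for Hermitian $M$, and replace $N^2-1$, $H_0$, $\rho_0$ by $N^2$, $H$, $\rho$. For pure $\rho$ and traceless $H$, the exact values equal those expressions multiplied by $N/(N+1)$, by $N^2/(N^2-1)$, and by the product of these two factors, respectively. For general $H$ the trace must be removed in the second and third cases, since $H=I$ has zero gradient.

The geometric reason for (3) is that traceless Hermitian matrices form a Euclidean space of dimension $N^2-1$. A Haar-rotated element of this space has the same mean square component in every direction. Its length is fixed, so each direction receives on average the fraction $1/(N^2-1)$ of its squared length.

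## Two explicit objectives

The simulations in Ref. [4] differentiate the first rotation in the circuit. There $\rho_-$ is a fixed pure product state and $V=P/2$, with $P$ chosen uniformly from the three Pauli operators on the first qubit. Suppose, as an idealization of large depth, that $U_+$ is an exact 2-design for each choice of $P$.

Because $\rho_-$ is pure,

$$
\big\|[V,\rho_-]\big\|_2^2=2\operatorname{Tr}(\rho_-V^2)-2\big[\operatorname{Tr}(\rho_-V)\big]^2=\tfrac12\Big(1-\big[\operatorname{Tr}(\rho_-P)\big]^2\Big).
$$

The Bloch vector of the first qubit has unit length, so this averages to $1/3$ over $P$. The conditional means of the derivative vanish, and the second line of (3) gives

$$
\operatorname{Var}[\partial_1E]=
\begin{cases}
\dfrac{N}{3(N^2-1)}&\text{for } H=\sigma^z_1\sigma^z_2\quad(n\ge2),\\[3mm]
\dfrac{1}{3N(N+1)}&\text{for } H=|0\cdots0\rangle\langle0\cdots0|.
\end{cases}
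\tag{6}
$$

Under this idealization, the two objectives simulated in Ref. [4] have variances asymptotic to $2^{-n}/3$ and $4^{-n}/3$.

## Contrast with earlier derivations

The substance of the theorem is the second moment of $\operatorname{Tr}(AuBu^\dagger)$ for traceless Hermitian $A$ and $B$. Reducing the gradient to such a trace is standard. The proofs differ in what they need in order to evaluate it.

*Integration formulas.* Refs. [4, 5] take the second-order Haar integration formula as an input. The most elementary complete version of this route that we know is Mele's [6, Corollary 13 and Example 14]. It first shows that the averaged operator commutes with every $w\otimes w$. It then reduces a four-index array to three coefficients using diagonal unitaries and permutations, eliminates one with the Fourier matrix, and solves a linear system for the other two. We keep only the permutations, and apply them to a list of $N$ real numbers.

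*Representation theory.* The moment is an instance of Schur orthogonality for the adjoint representation of $SU(N)$. It appears as a special case of the Lie-algebraic theory in Ref. [8, Eq. (14)]; see also Refs. [7, 9]. That route is short once Schur's lemma and the irreducibility of the adjoint representation are granted. The two lines (8) and (9) below replace both inputs. The representation-theoretic results do cover other groups, which we do not treat.

*Direct symmetry arguments.* Nielsen [11] shows that a twirled channel is depolarizing by finding the operators that commute with the stabilizer of a rank-one projector and then extending linearly. Clifford twirling [12] removes cross terms by Pauli conjugation and equalizes the remaining terms by transitivity on the nonidentity Pauli strings. Either method can be adapted to our moment, and Nielsen's is the closest in spirit to ours. Both determine a whole superoperator. We evaluate one scalar in a basis adapted to it, and need no correlations involving off-diagonal entries. Ref. [13, Lemma 6.2] also begins by diagonalizing, but then works from a table of joint moments. In our proof the individual moments are never computed.

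The ingredients are classical. Equation (9) is the usual variance calculation for a linear permutation statistic [14]. It also expresses the familiar fact that a conjugation-invariant quadratic form is a combination of $(\operatorname{Tr}A)^2$ and $\operatorname{Tr}A^2$. Finding the constant by summing over an orthonormal basis is the last step in the textbook proof of Schur orthogonality. We have not seen these steps combined into a proof of the barren plateau theorem, although so short a proof of the moment identity may be folklore.

## Conclusions

For independent circuit halves, at least one of which is an exact 2-design, the vanishing mean, the three variance formulas and the tail bound all follow from one lemma. Its proof uses only the spectral theorem, the freedom to reorder a basis, and Pythagoras' theorem. The denominator $4^n-1$ enters as the number of directions among which a fixed squared length is shared. This is a direct version of the dimension-counting picture of barren plateaus described in Ref. [10]. Appendix II shows that the resulting tail bound can hold with equality.

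## Appendix I

This appendix proves the theorem. It uses no result from the references.

**Lemma.** *Let $A$ and $B$ be fixed traceless Hermitian $N\times N$ matrices, $N\ge2$, and let $X=uBu^\dagger$. If $u$ is a 1-design, then $\mathbb E\operatorname{Tr}(AX)=0$. If $u$ is a 2-design, then*

$$
\mathbb E\big[(\operatorname{Tr}AX)^2\big]=\frac{\|A\|_2^2\,\|B\|_2^2}{N^2-1}. \tag{7}
$$

*Proof.* By the definition of a design we may take $u$ to be Haar distributed. Then $w^\dagger Xw$ has the same law as $X$ for every fixed unitary $w$. Hence the diagonal $(x_1,\dots,x_N)$ of $X$ has the same law in every ordered orthonormal basis, and in particular this law is unchanged by reordering. So there are constants $m,b,c$, independent of the basis, with

$$
\mathbb E\,x_j=m,\qquad \mathbb E\,x_jx_l=b+c\,\delta_{jl}. \tag{8}
$$

Choose an eigenbasis of $A$, with eigenvalues $a_j$. Then $\operatorname{Tr}AX=\sum_ja_jx_j$ and $\sum_ja_j=0$. The mean is $m\sum_ja_j=0$, and

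$$
\mathbb E\big[(\operatorname{Tr}AX)^2\big]=b\Big(\sum_ja_j\Big)^2+c\sum_ja_j^2=c\,\|A\|_2^2, \tag{9}
$$

with the same $c$ for every traceless Hermitian $A$.

Now let $A_1,\dots,A_{N^2-1}$ be an orthonormal basis of the real space of traceless Hermitian matrices. Since $X$ lies in this space, Pythagoras' theorem gives $\|B\|_2^2=\|X\|_2^2=\sum_s(\operatorname{Tr}A_sX)^2$. Taking expectations gives $\|B\|_2^2=(N^2-1)\,c$. ∎

*Proof of the theorem.* The matrices $i[V,H_+]$ and $i[\rho_-,V]$ are Hermitian and traceless, so their trace against a multiple of $I$ vanishes. By cyclicity of the trace, (2) can therefore be written in either of the forms

$$
\partial_kE=\operatorname{Tr}\!\big(i[V,H_+]\;U_-\rho_0U_-^\dagger\big)
=\operatorname{Tr}\!\big(H_0\;U_+\,i[\rho_-,V]\,U_+^\dagger\big). \tag{10}
$$

By independence, conditioning on one half of the circuit leaves the law of the other unchanged.

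**$U_-$ is a design.** Condition on $U_+$, apply the lemma with $u=U_-$, $A=i[V,H_+]$ and $B=\rho_0$, and average over $U_+$. For a 1-design this gives mean zero. For a 2-design it also gives the first line of (3).

**$U_+$ is a design.** Condition on $U_-$, apply the lemma with $u=U_+$, $A=H_0$ and $B=i[\rho_-,V]$, and average over $U_-$. For a 1-design this gives mean zero. For a 2-design it also gives the second line of (3).

**Both are 2-designs.** We evaluate the expectation in the second line of (3). Put $X=U_-\rho_0U_-^\dagger$ and work in an eigenbasis of $V$, with eigenvalues $v_j$. The entries of $[V,\rho_-]=[V,X]$ are $(v_j-v_l)X_{jl}$. For $j\ne l$, the real and imaginary parts of $X_{jl}$ are the traces of $X$ against

$$
\tfrac12\big(|l\rangle\langle j|+|j\rangle\langle l|\big)
\quad\text{and}\quad
\tfrac1{2i}\big(|l\rangle\langle j|-|j\rangle\langle l|\big).
$$

Both matrices are traceless and Hermitian, with squared Hilbert–Schmidt norm $1/2$. The lemma gives $\mathbb E|X_{jl}|^2=\|\rho_0\|_2^2/(N^2-1)$. Since $\sum_{j,l}(v_j-v_l)^2=2N\operatorname{Tr}V^2-2(\operatorname{Tr}V)^2=2N\|V_0\|_2^2$, we obtain

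$$
\mathbb E\,\big\|[V,\rho_-]\big\|_2^2=\frac{2N\,\|V_0\|_2^2\,\|\rho_0\|_2^2}{N^2-1}. \tag{11}
$$

Substituting this into the second line of (3) gives the third.

**Exponential decay.** For every $M$ we have $\|[V,M]\|_2=\|[V,M_0]\|_2\le2\|V\|\,\|M_0\|_2$, and unitary conjugation preserves $\|M_0\|_2$. Also $\|H_0\|_2^2\le N\|H\|^2$ and $\|\rho_0\|_2^2=\operatorname{Tr}\rho^2-1/N\le(N-1)/N$. Either of the first two lines of (3) therefore gives

$$
\operatorname{Var}[\partial_kE]\le\frac{4\|V\|^2\,\|H_0\|_2^2\,\|\rho_0\|_2^2}{N^2-1}\le\frac{4\|V\|^2\|H\|^2}{N+1}. \tag{12}
$$

Chebyshev's inequality now gives (4). ∎

## Appendix II

We record two further consequences. First, the objective itself concentrates when $U_\pm$ are independent and one is a 2-design. We have $E-\operatorname{Tr}H/N=\operatorname{Tr}(H_0U\rho_0U^\dagger)$. Condition on the other half of the circuit and absorb it into $H_0$ or $\rho_0$, which changes neither traces nor norms. The lemma then gives

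$$
\mathbb E\,E=\frac{\operatorname{Tr}H}{N},\qquad
\operatorname{Var}[E]=\frac{\|H_0\|_2^2\,\|\rho_0\|_2^2}{N^2-1}\le\frac{\|H\|^2}{N+1}. \tag{13}
$$

Second, the bound (4) is attained for every $n$. For this example alone we use a published result: a uniformly random element of the $n$-qubit Clifford group is a 2-design [12]. Let $U_-$ be such an element. Take $\rho=|0\cdots0\rangle\langle0\cdots0|$, $V=\sigma^x_1$, $H=\sigma^z_1$, and $U_+=e^{-i\theta_kV}$ at $\theta_k=0$. Then

$$
\partial_kE=2\,\langle0\cdots0|U_-^\dagger\sigma^y_1U_-|0\cdots0\rangle\in\{0,\pm2\},
$$

because Clifford conjugation takes a Pauli string to a signed Pauli string. The first line of (3) gives variance $4/(N+1)$. Hence $\Pr(|\partial_kE|\ge2)=1/(2^n+1)$, which is equality in (4) at $\epsilon=2$.
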